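# Generative Adversarial Nets with Unknown Marginals: A Robust Version of Kendall's τ

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Yao and Zhu showed that a GAN built from a proper scoring rule estimates a scatter matrix at the minimax rate under contamination, and that its generator can absorb an unknown radial law. We ask whether the generator can also absorb unknown monotone transformations of the coordinates. With their one-hidden-layer discriminator it cannot: an $\epsilon$ fraction of outliers can force an operator norm error of order $\epsilon p/\log^2p$. The remedy is a sparsely connected discriminator that reads the signs of pairwise differences. The resulting GAN estimates the latent correlation matrix $\Sigma$ of any transelliptical distribution with error $O(\sqrt{\|\Sigma\|p/n}+\|\Sigma\|\epsilon)$. This rate is minimax optimal, even among Gaussian distributions. The estimator uses only ranks, needs no knowledge of $\epsilon$ or $\|\Sigma\|$, and allows $\Sigma$ to be singular.

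## 1 Introduction

We consider estimation of a $p\times p$ correlation matrix $\Sigma$ from contaminated copies of
$$X=\big(g_1(Y_1),\dots,g_p(Y_p)\big),\qquad Y=\xi AU,\qquad AA^T=\Sigma. \tag{1}$$
Here $U$ is uniform on a unit sphere, the radius $\xi$ has an unknown law, and the $g_j$ are unknown increasing functions.

When every $g_j$ is the identity, (1) is the elliptical generator of Gao, Yao and Zhu [7]. Extending [6], they proved that GANs attain the minimax operator norm rate $\sqrt{p/n}+\epsilon$ for scatter matrices of bounded norm. One of their conclusions is that the nuisance parameter $\xi$ calls for a richer generator, but not for a richer discriminator.

Their algorithm is initialized at Kendall's $\tau$, whose error grows linearly in $p$ in their simulations. Yet Kendall's $\tau$ has a property that their GAN lacks: it is unaffected by the $g_j$. Can a GAN have this invariance and keep its robustness? Following [7], the obvious attempt is to add $g_1,\dots,g_p$ to the generator as an output layer. We show that this fails, and that a change to the discriminator succeeds.

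**Main Contributions.**

- With the enlarged generator and the one-hidden-layer discriminator of [7], contamination can force every minimizer to have error $\gtrsim\epsilon p/\log^2p$ (Theorem 3.1).
- A GAN trained on pairwise comparisons has error $O(\|\Sigma\|(\sqrt{\mathbf r(\Sigma)/n}+\epsilon))$, where $\mathbf r(\Sigma)=p/\|\Sigma\|$ is the effective rank. This is optimal at every scale of $\|\Sigma\|$ (Theorems 3.2 and 3.3). The upper bound extends to sparse operator norms (Theorem 5.1).
- The proof rests on an inequality for Gaussian sign vectors. A single sigmoid unit, allowed to read only a random set of about $\mathbf r(\Sigma)$ signs, detects every operator norm perturbation of $\Sigma$ at a linear rate (Theorem 4.1).

**Connections to the Literature.** For Gaussian data, the contamination term $\epsilon$ was obtained by Chen, Gao and Ren [5], and the effective rank version by Minasyan and Zhivotovskiy [11]. Those estimators use the exact law of linear projections, which (1) destroys. Later work on robust GANs treats Gaussian models [15] and classes defined by tail conditions [17].

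For (1) without contamination, Han and Liu [8] and Wegkamp and Zhao [16] proved the rate $\|\Sigma\|\sqrt{\mathbf r(\Sigma)\log p/n}$. Mitra and Zhang [12] obtained $\|\Sigma\|\sqrt{p/n}$ for Gaussian copulas. Loh and Tan [9] proved entrywise bounds under contamination, which give $\epsilon p$ in operator norm.

Barber and Kolar [2] showed that the sign vector of a well-conditioned Gaussian is sub-Gaussian; see also [18]. One could therefore apply a robust covariance estimator such as [1] to the signs. Any argument based only on sub-Gaussian tails, however, pays $\epsilon\log(1/\epsilon)$.

We borrow the splitting of a Gaussian covariance from [2]. The method of sampling coordinates and pruning them by Grothendieck's factorization is due to Bourgain and Tzafriri [4], and we follow Tropp's presentation [14]. Lemma 6.2 is a weighted, penalized variant of a cut norm estimate of Rudelson and Vershynin [13]. Derivative bounds like those in Lemma 6.5 go back to Bentkus [3].

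**Paper Organization.** Section 2 sets up the model and the criterion. Section 3 compares network structures. Section 4 states the inequality for sign vectors, and Section 5 treats submatrices. All proofs are in Section 6. The results are statistical, and we make no claim about the cost of optimization.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathrm{col}(A)=\max_j\|Ae_j\|$, and $\mathcal R_p$ is the set of $p\times p$ correlation matrices. For $J\subset[p]$, $A_{JJ}$ is a principal submatrix and $v_J$ is $v$ with its entries outside $J$ set to zero. We write $I\sim\pi_q$ if $I\subset[p]$ contains each index independently with probability $q$. We put $Pf=\int f\,dP$, $\sigma(t)=1/(1+e^{-t})$ and $h(t)=\sigma(t+1)$. Signs are taken coordinatewise, with $\mathrm{sign}(0)=0$. Constants $c,C>0$ depend at most on the scoring rule.

## 2 Transelliptical Generators and Proper Scoring Rules

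### 2.1 The Model

For $\Sigma\in\mathcal R_p$, let $\mathrm{TE}(\Sigma)$ be the set of laws (1) in which $\xi\ge0$ is independent of $U$, the $g_j$ are strictly increasing, and the $Y_j$ have no atoms. Let $\mu_\Sigma$ be the law of $\mathrm{sign}(Z)$ for $Z\sim N(0,\Sigma)$.

If $X,X'$ are independent with a common law in $\mathrm{TE}(\Sigma)$, it is well known that
$$\mathrm{sign}(X-X')\sim\mu_\Sigma. \tag{2}$$
Indeed, this vector equals $\mathrm{sign}(A(\xi U-\xi'U'))$, and $\xi U-\xi'U'$ is spherical and almost surely nonzero. We also use Sheppard's formula,
$$\mathbb P(Y_j\le0,Y_k\le0)=\frac14+\frac{\arcsin\Sigma_{jk}}{2\pi}. \tag{3}$$

A sample of size $n\ge2$ is *$\epsilon$-contaminated* if an adversary has inspected an i.i.d. sample and replaced at most $\epsilon n$ of its points.

### 2.2 The Criterion

Let $S$ be a regular proper scoring rule, with Savage representation $S(t,1)=G(t)+(1-t)G'(t)$ and $S(t,0)=G(t)-tG'(t)$. The following condition is assumed throughout. It holds for the log, quadratic, boosting and Beta scores.

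**Condition 2.1.** $G$ is three times continuously differentiable near $1/2$, and $G''(1/2)>0$.

For a class $\mathcal F$ of logits, define
$$D_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\big[P\,S(\sigma(f),1)+Q\,S(\sigma(f),0)\big]-2G(1/2).$$
Suppose all $f\in\mathcal F$ are bounded by a sufficiently small $\kappa$. As in [7], Taylor expansion gives, uniformly in $P$ and $Q$,
$$D_{\mathcal F}(P,Q)=\frac{G''(1/2)}8\sup_{f\in\mathcal F}(P-Q)f+O(\kappa^2). \tag{4}$$
By a *minimizer* we mean any point whose criterion is within $\kappa^2$ of the infimum.

## 3 Network Structures for Robust Latent Correlation Estimation

### 3.1 Discriminators That Read the Raw Data

The class $\mathcal T_3$ of [7], which is optimal for Gaussian covariance estimation, has logits
$$\mathcal F_3(\kappa)=\Big\{x\mapsto\sum_jw_j\sigma(u_j^Tx+b_j):\ \|w\|_1\le\kappa,\ u_j\in\mathbb R^p,\ b_j\in\mathbb R\Big\}.$$
Let $P_n$ be the empirical measure. Enlarging only the generator leads to
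$$\widehat Q\in\operatorname*{argmin}_{Q\in\mathrm{TE}(\Gamma),\ \|\Gamma\|\le M}D_{\mathcal F_3(\kappa)}(P_n,Q). \tag{5}$$

Our counterexample has log-normal marginals. Given $\beta>0$ and $s\ge0$, let $Q_s$ be the law of $(\exp\{\beta(Z_j+\sqrt sW)\})_{j\le p}$, where $Z_1,\dots,Z_p,W$ are independent $N(0,1)$. Its off-diagonal latent correlations all equal $s/(1+s)$. In particular, $Q_0\in\mathrm{TE}(\mathrm{Id})$.

**Theorem 3.1.** *Let $p\ge3$, $2\le M\le p$ and $0<\epsilon<1/2$. There are $\beta,s>0$ with the following property. Let the data be i.i.d. from $(1-\epsilon)Q_0+\epsilon Q_s$, and let $\kappa\to0$ as $n\to\infty$. With probability tending to one, the latent correlation matrix $\widehat\Sigma$ of every minimizer in (5) satisfies*
$$\|\widehat\Sigma-\mathrm{Id}\|\ge c\min\Big(M,\frac{\epsilon p}{\log^2p}\Big).$$

Under these marginals, a linear form is dominated by its largest term. A halfspace then cannot distinguish weak correlation in all observations from stronger correlation in a few.

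The deep classes of [7] have a related defect. Let $\mathcal F^L(\kappa,B)$ consist of networks with $L$ hidden layers. The first has sigmoid or ramp units with arbitrary weights and intercepts. The others have ReLU units whose incoming weights have $\ell_1$ norm at most $B$. The output weights have $\ell_1$ norm at most $\kappa$.

**Proposition 3.1.** *Let $p\ge3$ and $\beta\ge\sqrt p\log p$, and let $\kappa B^{L-1}$ be sufficiently small. The latent correlation matrices of $Q_0$ and $Q_{1/p}$ are at operator distance at least $1/2$. Nevertheless, for every data set,*
$$\big|D_{\mathcal F^L(\kappa,B)}(P_n,Q_0)-D_{\mathcal F^L(\kappa,B)}(P_n,Q_{1/p})\big|\le C\kappa B^{L-1}\sqrt{\frac{\log p}p}.$$

Unlike Theorem 3.1, this proposition shows only that the criterion barely separates the two generators. It does not locate the minimizers.

### 3.2 Discriminators That Read Pairwise Comparisons

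To remove an unknown mean, [7] trains a GAN on the differences $X_i-X_{i'}$. We keep only the signs of these differences:
$$\widehat\mu=\frac1{n(n-1)}\sum_{i\ne i'}\delta_{\mathrm{sign}(X_i-X_{i'})}.$$
The second moment matrix of $\widehat\mu$ is Kendall's $\tau$. By (2), the generator can be $\mathrm{sign}(\Gamma^{1/2}Z)$ with $Z$ standard Gaussian, so neither $\xi$ nor the $g_j$ need to be learned.

The discriminator has one hidden unit for each set of inputs $I$:
$$\mathcal F(q,\kappa)=\Big\{z\mapsto\sum_{I\subset[p]}\pi_q(I)\,a_I\,h(u_I^Tz):\ \sum_I\pi_q(I)a_I^2\le\kappa^2,\ \|u_I\|\le1,\ \mathrm{supp}(u_I)\subset I\Big\}.$$
The vectors $u_I$ are chosen separately for each $I$. This is a subclass of $\mathcal F_3(\kappa)$ in which a typical unit reads $qp$ coordinates. We let $q$ depend on the generator, and define
$$\widehat\Sigma\in\operatorname*{argmin}_{\Gamma\in\mathcal R_p}D_{\mathcal F(1/\|\Gamma\|,\,\kappa)}(\widehat\mu,\mu_\Gamma),\qquad 0<\kappa\le n^{-1/2}. \tag{6}$$

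**Theorem 3.2.** *Let $\Sigma\in\mathcal R_p$ and $\delta\in(0,1)$, and let the data be an $\epsilon$-contaminated sample from any law in $\mathrm{TE}(\Sigma)$. Suppose that*
$$\tau:=\sqrt{\frac{\mathbf r(\Sigma)+\log(1/\delta)}n}+\epsilon\le c.$$
*With probability at least $1-\delta$, every minimizer in (6) satisfies*
$$\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\,\tau.$$

The theorem also covers i.i.d. sampling from any law within total variation distance $\epsilon$ of the model, and hence Huber's model, with $2\delta$ in place of $\delta$. Under a maximal coupling, at most $\epsilon n+\sqrt{n\log(1/\delta)}$ points are replaced with probability at least $1-\delta$.

**Theorem 3.3.** *Let $2\le M\le p$ and $0\le\epsilon<1/2$. For every estimator $\widetilde\Sigma$, there are $\Sigma\in\mathcal R_p$ with $M/4\le\|\Sigma\|\le M$ and a law $Q$ such that, for i.i.d. data from $(1-\epsilon)N(0,\Sigma)+\epsilon Q$,*
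$$\mathbb P\Big(\|\widetilde\Sigma-\Sigma\|\ge cM\min\Big\{1,\sqrt{\frac p{Mn}}+\epsilon\Big\}\Big)\ge c.$$

Thus $p$ unknown marginals and an unknown radial law cost only a constant factor.

## 4 The Discriminative Power of a Sigmoid Unit

For laws $\mu,\mu'$ on $\mathbb R^p$, put
$$N(I;\mu,\mu')=\sup_{\|u\|\le1,\ \mathrm{supp}(u)\subset I}\big|(\mu-\mu')h(u^T\cdot)\big|,\qquad d_q(\mu,\mu')=\big(\mathbb E_{I\sim\pi_q}N(I;\mu,\mu')^2\big)^{1/2}.$$
The function $N$ is nondecreasing in $I$, so the pseudometric $d_q$ is nondecreasing in $q$. It is bounded by the total variation distance. By $L^2$ duality,
$$\sup_{f\in\mathcal F(q,\kappa)}(\mu-\mu')f=\kappa\,d_q(\mu,\mu'). \tag{7}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $p$ and all $\Sigma,\Gamma\in\mathcal R_p$ with $\|\Sigma\|,\|\Gamma\|\le M$,*
$$\|\Sigma-\Gamma\|\le CM\,d_{1/M}(\mu_\Sigma,\mu_\Gamma).$$

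The test functions are bounded, so contamination contributes $O(\epsilon)$ with no logarithm. Each has about $p/M$ parameters, so sampling contributes $O(\sqrt{p/(Mn)})$. The second property is what allows sample sizes far below the $p(p-1)/2$ parameters of the model. A lower bound on total variation alone would not supply it.

The difficulty is that $\mu_\Sigma$ is not smooth in $\Sigma$ at singular matrices. We differentiate only near the identity. We then show that, in mean square, a $1/M$ share of the discrepancy remains visible on single entries or on submatrices close to the identity.

## 5 Estimation of Submatrices

Let $\mathcal K$ be a nonempty family of $k$-element subsets of $[p]$, and put $\|A\|_{\mathcal K}=\max_{K\in\mathcal K}\|A_{KK}\|$. Modify (6) by using the union, over $K\in\mathcal K$, of the classes $\mathcal F(1/\|\Gamma\|_{\mathcal K},\kappa)$ built on the coordinates in $K$.

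**Theorem 5.1.** *For data as in Theorem 3.2, suppose that*
$$\tau_{\mathcal K}:=\sqrt{\frac{k/\|\Sigma\|_{\mathcal K}+\log(|\mathcal K|/\delta)}n}+\epsilon\le c.$$
*With probability at least $1-\delta$, every minimizer satisfies $\|\widehat\Sigma-\Sigma\|_{\mathcal K}\le C\|\Sigma\|_{\mathcal K}\,\tau_{\mathcal K}$.*

When $\mathcal K$ contains all $k$-element sets, this is the norm used in sparse principal component analysis. The relative error is then $O(\sqrt{k\log(ep/k)/n}+\epsilon)$. The corresponding result of [8] assumes $\epsilon=0$ and a sign sub-Gaussian condition.

## 6 Proofs

### 6.1 Some Lemmas

The following lemmas are proved in Section 6.5.

**Lemma 6.1.** *There is an absolute $c_0>0$ such that, for $\Sigma,\Gamma\in\mathcal R_p$ and $\Delta=\Sigma-\Gamma$:*

*(a) $c_0|\Delta_{jk}|\le N(\{j,k\};\mu_\Sigma,\mu_\Gamma)$ for all $j\ne k$;*

*(b) $c_0\|\Delta_{JJ}\|\le N(J;\mu_\Sigma,\mu_\Gamma)$ whenever $(\Sigma-\mathrm{Id})_{JJ}$ and $(\Gamma-\mathrm{Id})_{JJ}$ have norm at most $1/2$.*

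**Lemma 6.2.** *Let $A$ be symmetric with zero diagonal, let $\|v\|=1$, and let $I\sim\pi_q$. Suppose $\lambda_1,\lambda_2>0$ and $\lambda_1\lambda_2\ge q^2\|A\|^2$. Define*
$$\Xi=\sup\big\{x^TAy-\lambda_1\|x\|^2-\lambda_2\|y\|^2:\ |x_j|,|y_j|\le|v_j|\mathbb 1\{j\in I\}\text{ for all }j\big\}.$$
*Then $\mathbb E\,\Xi\le16q^{3/2}\mathrm{col}(A)$.*

**Lemma 6.3.** *Let $\Sigma,\Gamma\in\mathcal R_p$ have norm at most $M$, let $\|v\|=1$, and let $I\sim\pi_q$ with $qM\le2^{-30}$. There is a set $J=J(I)\subset I\cap\mathrm{supp}(v)$ such that*
$$\|(\Sigma-\mathrm{Id})_{JJ}\|\le\tfrac14,\qquad\|(\Gamma-\mathrm{Id})_{JJ}\|\le\tfrac14,\qquad\mathbb E\|v_{I\setminus J}\|^2\le q/64.$$

**Lemma 6.4.** *Fix $q\in(0,1]$. For data as in Theorem 3.2, with probability at least $1-\delta$,*
$$d_q(\widehat\mu,\mu_\Sigma)\le C\sqrt{\frac{qp+1+\log(1/\delta)}n}+2\epsilon.$$

**Lemma 6.5.** *Let $p\ge3$, $\Lambda=\sqrt{\log p}$, $Z\sim N(0,\mathrm{Id})$ and $X(t)=(e^{\beta(Z_j+t)})_{j\le p}$. For every $H=\{x:u^Tx+b>0\}$ there are events $E_t$, monotone in $t\in\mathbb R$, such that*
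$$\mathbb P\big(\{X(t)\in H\}\,\triangle\,E_t\big)\le C\Lambda^3/\beta,\qquad\Big|\frac{d^k}{dt^k}\mathbb P(E_t)\Big|\le C\Lambda^k\quad(1\le k\le4).$$

### 6.2 Proof of Theorem 4.1

Write $\Delta=\Sigma-\Gamma$ and $N(I)=N(I;\mu_\Sigma,\mu_\Gamma)/c_0$. Let $m=\lceil2^{30}M\rceil$ and $q=1/m$, and let $I,I'\sim\pi_q$ be independent. Define
$$\nu_j^2=\mathbb EN(I\cup\{j\})^2,\qquad\nu^2=\mathbb EN(I\cup I')^2.$$
Since $2q\le1/M$, we have $\nu\le d_{1/M}(\mu_\Sigma,\mu_\Gamma)/c_0$. It therefore suffices to prove $\|\Delta\|\le C\nu/q$. We shall use twice that
$$\mathbb P(I\cap T=\{k\})=q(1-q)^{|T|-1}\ge q/e\qquad\text{if }k\in T,\ |T|\le m. \tag{8}$$

*Step 1: columns.* We claim that
$$q\|\Delta e_j\|^2\le5\nu_j^2\qquad\text{for every }j. \tag{9}$$
Fix $j$, and put $b_k=\Sigma_{jk}^2+\Gamma_{jk}^2$ for $k\ne j$. Since $\Sigma^2\preceq M\Sigma$ and $\Gamma^2\preceq M\Gamma$, we have $\sum_kb_k\le2M$. Hence $T_j=\{k\ne j:b_k>1/32\}$ has at most $64M\le m$ elements. Lemma 6.1(a) and (8) give
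$$q\sum_{k\in T_j}\Delta_{jk}^2\le e\nu_j^2. \tag{10}$$

Let $x$ be $\Delta e_j$ with its entries in $T_j$ set to zero. Note that $x_j=0$. If $x=0$, then (10) proves (9). Otherwise take $J$ from Lemma 6.3 with $v=x/\|x\|$, and let
$$\Omega=\Big\{\sum_{k\in I\setminus\{j\}}b_k\le1/16\Big\}.$$
For $k\in\mathrm{supp}(v)$ we have $b_k\le1/32$, so Markov's inequality gives $\mathbb P(\Omega^c\mid k\in I)\le64qM\le1/4$.

On $\Omega$, adding row and column $j$ to $(\Sigma-\mathrm{Id})_{JJ}$ or $(\Gamma-\mathrm{Id})_{JJ}$ increases the norm by at most $1/4$. Thus Lemma 6.1(b) applies to $J\cup\{j\}$, and $N(I\cup\{j\})\ge\|x_J\|$ on $\Omega$. It follows that
$$\nu_j^2\ge\|x\|^2\big(\mathbb E[\|v_I\|^2\mathbb 1_\Omega]-\mathbb E\|v_{I\setminus J}\|^2\big)\ge\|x\|^2\Big(\frac{3q}4-\frac q{64}\Big)\ge\frac q2\|x\|^2.$$
Together with (10), this proves (9).

*Step 2: removing exceptional columns.* Let $T$ consist of the $\min(m,p)$ indices with the largest $\nu_j$. Applying (8) to $I'$ gives $q\sum_{j\in T}\nu_j^2\le e\nu^2$. In particular, $\nu_j^2\le e\nu^2$ for every $j\notin T$.

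Let $\Delta^\circ$ be $\Delta$ with the rows and columns in $T$ set to zero. Bounding the operator norm by the Frobenius norm and using (9), we obtain
$$\|\Delta-\Delta^\circ\|^2\le2\sum_{j\in T}\|\Delta e_j\|^2\le\frac{10e\nu^2}{q^2},\qquad\mathrm{col}(\Delta^\circ)^2\le\frac{5e\nu^2}q. \tag{11}$$

*Step 3: the remaining matrix.* Suppose $\theta=\|\Delta^\circ\|>0$. After exchanging $\Sigma$ and $\Gamma$ if necessary, there is a unit vector $v$ that vanishes on $T$ and satisfies $v^T\Delta^\circ v=\theta$. Take $J$ from Lemma 6.3 for this $v$, and put $R=I\setminus J$. Then
$$v_I^T\Delta^\circ v_I=v_J^T\Delta v_J+v_R^T\Delta^\circ v_I+v_R^T\Delta^\circ v_J. \tag{12}$$
The left side has expectation $q^2\theta$, because $\Delta^\circ$ has zero diagonal. By Lemma 6.1(b),
$$\mathbb E\,v_J^T\Delta v_J\le\mathbb E\big[N(I)\|v_I\|^2\big]=q\sum_jv_j^2\,\mathbb EN(I\cup\{j\})\le\sqrt e\,q\nu.$$
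For each of the last two terms of (12), apply Lemma 6.2 with $A=\Delta^\circ$, $\lambda_1=8q\theta$ and $\lambda_2=q\theta/8$. By (11), each has expectation at most
$$\lambda_1\frac q{64}+\lambda_2q+16q^{3/2}\mathrm{col}(\Delta^\circ)\le\frac{q^2\theta}4+16\sqrt{5e}\,q\nu.$$
Therefore $q^2\theta\le q^2\theta/2+Cq\nu$, and $\theta\le C\nu/q$. The first bound in (11) completes the proof. ∎

### 6.3 Proofs of Theorems 3.2, 3.3 and 5.1

*Proof of Theorems 3.2 and 5.1.* Theorem 3.2 is the case $\mathcal K=\{[p]\}$ of Theorem 5.1. Let $d_q^{\mathcal K}$ be the maximum over $K\in\mathcal K$ of the distance $d_q$ between the marginals on $K$. Put
$$M_0=\|\Sigma\|_{\mathcal K},\qquad M_1=\|\widehat\Sigma\|_{\mathcal K},\qquad M=\max(M_0,M_1).$$
Since $M_0\le k$, we have $\kappa\le n^{-1/2}\le\tau_{\mathcal K}$. Lemma 6.4 and a union bound give $d^{\mathcal K}_{1/M_0}(\widehat\mu,\mu_\Sigma)\le C\tau_{\mathcal K}$ with probability at least $1-\delta$. On this event, (4), (7) and the definition of a minimizer imply
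$$d^{\mathcal K}_{1/M_1}(\widehat\mu,\mu_{\widehat\Sigma})\le d^{\mathcal K}_{1/M_0}(\widehat\mu,\mu_\Sigma)+C\kappa\le C\tau_{\mathcal K}.$$
Monotonicity in $q$ and the triangle inequality give $d^{\mathcal K}_{1/M}(\mu_\Sigma,\mu_{\widehat\Sigma})\le C\tau_{\mathcal K}$. Applying Theorem 4.1 on each $K$ yields
$$\|\widehat\Sigma-\Sigma\|_{\mathcal K}\le CM\tau_{\mathcal K}\le C\big(M_0+\|\widehat\Sigma-\Sigma\|_{\mathcal K}\big)\tau_{\mathcal K}.$$
The conclusion follows when $C\tau_{\mathcal K}\le1/2$. ∎

*Proof of Theorem 3.3.* Let $m=\lfloor M/2\rfloor\ge M/4$ and $d=\lfloor p/m\rfloor\ge\max(2,p/M)$. For $w\in\mathbb R^d$ with $w_1=0$ and $\|w\|\le1/2$, draw a vector from $N(0,\mathrm{Id}+e_1w^T+we_1^T)$. Repeat each coordinate $m$ times, and append $p-dm$ independent standard normals.

The resulting correlation matrices satisfy
$$m\le\|\Sigma_w\|\le3m/2,\qquad\|\Sigma_w-\Sigma_{w'}\|=m\|w-w'\|.$$
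The $d$-dimensional covariances have spectra in $[1/2,3/2]$. Hence the Kullback–Leibler divergence between two such laws is at most $C\|w-w'\|^2$.

Apply Fano's inequality to a packing of the sphere of radius $c\min(1,\sqrt{d/n})$ in $\mathbb R^{d-1}$, or the two-point bound if $d$ is bounded. This gives error $cm\min(1,\sqrt{d/n})$ with constant probability, taking $Q=N(0,\Sigma_w)$.

By Pinsker's inequality, the laws for $w=0$ and $w=c\epsilon e_2$ are within total variation distance $\epsilon$. Two such laws have a common Huber $\epsilon$-contamination [5, proof of Theorem 5.1]. This gives error $cm\epsilon$ with probability at least $1/2$. Take the larger of the two bounds. ∎

### 6.4 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* Let $\mathsf{KS}(P,Q)=\sup_H|P(H)-Q(H)|$, with the supremum over halfspaces. A sigmoid unit is an average of indicators of open halfspaces, and each such indicator is a pointwise limit of sigmoid units. Thus
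$$\sup_{f\in\mathcal F_3(\kappa)}(P-Q)f=\kappa\,\mathsf{KS}(P,Q).$$

Let $\Lambda=\sqrt{\log p}$. For a small constant $c_1\in(0,1)$, set
$$s=\min\Big(\frac{c_1}{\Lambda^4},\frac{M-1}{\epsilon p}\Big),\qquad\rho=\epsilon s,\qquad\beta=\frac{\Lambda^3}{c_1\rho}.$$
The law $Q_\rho$ is feasible in (5), since $1+p\rho\le M$. Fix $H$ and put $\varphi(t)=\mathbb P(E_t)$. Lemma 6.5 and Taylor expansion of $\varphi(\sqrt aW)$ give, for every $a\ge0$,
$$Q_a(H)=\varphi(0)+a\varphi''(0)/2+O(a^2\Lambda^4+\Lambda^3/\beta).$$
The constant and linear terms cancel when we compare $P=(1-\epsilon)Q_0+\epsilon Q_s$ with $Q_\rho$. Therefore $\mathsf{KS}(P,Q_\rho)\le Cc_1\rho$.

Halfspaces form a VC class, so $\mathsf{KS}(P_n,P)\to0$ in probability. By (4), with probability tending to one every minimizer satisfies
$$\eta:=\mathsf{KS}(\widehat Q,Q_\rho)\le2\,\mathsf{KS}(P_n,Q_\rho)+C\kappa\le Cc_1\rho.$$

Fix $j\ne k$, and let $O=\{x_j\le1,x_k\le1\}$. The symmetric difference of $O$ and the halfspace $\{x_j+x_k\le1\}$ lies in
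$$\bigcup_{l\in\{j,k\}}\big(\{x_l\le0\}\cup\{1/2<x_l\le1\}\big).$$
This set has probability at most $2/\beta$ under $Q_\rho$, and at most $2/\beta+6\eta$ under $\widehat Q$. Consequently $|\widehat Q(O)-Q_\rho(O)|\le Cc_1\rho$.

In the representation (1) of $\widehat Q$, the events $\{X_l\le1\}$ and $\{Y_l\le0\}$ are nested. Their probabilities differ by at most $\eta$, because $Q_\rho(x_l\le1)=1/2$. Formula (3) now gives
$$\Big|\arcsin\widehat\Sigma_{jk}-\arcsin\frac\rho{1+\rho}\Big|\le Cc_1\rho.$$
For small $c_1$, every off-diagonal entry of $\widehat\Sigma$ is therefore at least $\rho/4$. Hence $\|\widehat\Sigma-\mathrm{Id}\|\ge(p-1)\rho/4$, which is the claimed bound. ∎

*Proof of Proposition 3.1.* The operator distance is $(p-1)/(p+1)\ge1/2$. Couple the two laws as $X(0)$ and $X(W/\sqrt p)$. By Lemma 6.5 and the monotonicity of $E_t$, any halfspace indicator differs on these two vectors with probability at most $C\Lambda/\sqrt p$.

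The same $L^1$ bound holds for sigmoid and ramp units, which are averages of such indicators. Each further hidden layer multiplies the bound by at most $B$, and the output layer by at most $\kappa$. Finally, $S(\sigma(\cdot),0)$ is Lipschitz near zero, and the data term of the criterion does not involve the generator. ∎

### 6.5 Proofs of Auxiliary Lemmas

We use two published results.

*Contraction* [10, Theorem 7]. Let $\omega_j$ be independent uniform signs, let $\phi_j$ be $L_j$-Lipschitz, and let $t$ range over a bounded set. Then
$$\mathbb E\sup_t\sum_j\omega_j\phi_j(t_j)\le\mathbb E\sup_t\sum_j\omega_jL_jt_j.$$

*Grothendieck factorization* [14, Theorem 5.3]. For every real symmetric $B$, there are $d_j\ge0$ with $|z^TBz|\le\sum_jd_jz_j^2$ for all $z$ and $\sum_jd_j\le2\|B\|_{\infty\to1}$. Here $\|B\|_{\infty\to1}=\max_{\|x\|_\infty,\|y\|_\infty\le1}x^TBy$.

*Proof of Lemma 6.1.* (a) Take $u=(e_j+e_k)/2$. By (3),
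$$\mu_\Sigma h(u^T\cdot)=h(0)+\Big(\frac12+\frac{\arcsin\Sigma_{jk}}\pi\Big)\Big(\frac{\sigma(0)+\sigma(2)}2-\sigma(1)\Big).$$
The last factor is nonzero, since $\sigma$ is strictly concave on $[0,\infty)$. The claim follows from $|\arcsin a-\arcsin b|\ge|a-b|$.

(b) We may assume $J=[p]$. For $t\in[0,1]$, put $\Sigma_t=\Gamma+t\Delta$ and $A_t=\Sigma_t-\mathrm{Id}$, so that $\|A_t\|\le1/2$. Let $V\sim N(0,\Sigma_t-\mathrm{Id}/2)$ and $V'\sim N(0,\mathrm{Id}/2)$ be independent. Then $\zeta=\mathrm{sign}(V+V')$ has law $\mu_{\Sigma_t}$.

Given $V=y$, the $\zeta_j$ are independent with means $\psi(y_j)=2\Phi(\sqrt2y_j)-1$, where $\Phi$ is the standard normal distribution function. The function $F(y)=\mathbb E[h(u^T\zeta)\mid V=y]$ does not depend on $t$ and has bounded derivatives. Since $\Delta$ has zero diagonal, Gaussian interpolation gives
$$\frac d{dt}\mu_{\Sigma_t}h(u^T\cdot)=\frac12\sum_{j\ne k}\Delta_{jk}\,\mathbb E\,\partial_j\partial_kF(V). \tag{13}$$
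For $j\ne k$, write $R=\sum_{l\ne j,k}u_l\zeta_l$. Then
$$\partial_j\partial_kF(y)=\psi'(y_j)\psi'(y_k)\,\mathbb E\Big[\frac14\sum_{a,b=\pm1}ab\,h(R+au_j+bu_k)\,\Big|\,V=y\Big].$$
The expression inside the expectation is $u_ju_k$ times the average of $h''(R+au_j+bu_k)$ over $(a,b)\in[-1,1]^2$. As $h'''$ is bounded, this average is $h''(u^T\zeta)+O(|u_j|+|u_k|)$. By Cauchy–Schwarz, the remainders contribute to (13) at most
$$C\sum_{j,k}|\Delta_{jk}|u_j^2|u_k|\le C\|u\|^3\|\Delta\|.$$

The main term is $\frac12\mathbb E[h''(u^T\zeta)\,x^T\Delta x]$, where $x_j=u_j\psi'(V_j)$ and $\|x\|\le C\|u\|$. We use Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$ for entrywise products. By (3), $\mathbb E\zeta\zeta^T=\mathrm{Id}+\frac2\pi\arcsin A_t$, with $\arcsin$ applied entrywise. Its power series shows that this matrix has norm at most $4/3$, so $\mathbb E|u^T\zeta|\le2\|u\|$. Replacing $h''(u^T\zeta)$ by $h''(0)$ therefore costs another $C\|u\|^3\|\Delta\|$.

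Now $\psi'/2$ is the density of $V'_j$. Hence $\mathbb E\psi'(V_j)\psi'(V_k)$ is four times the density of $(V_j+V_j',V_k+V_k')$ at the origin, and equals $\frac2\pi(1-(A_t)_{jk}^2)^{-1/2}$. Expanding in powers of $(A_t)_{jk}$ and using Schur's inequality again gives
$$\Big|\frac\pi2\,\mathbb E\,x^T\Delta x-u^T\Delta u\Big|\le\Big(\frac2{\sqrt3}-1\Big)\|u\|^2\|\Delta\|\le\frac12\|u\|^2\|\Delta\|.$$

Choose $u$ with $\|u\|=\alpha$ and $|u^T\Delta u|=\alpha^2\|\Delta\|$. We have $h''(0)=\sigma''(1)\ne0$; this is where the intercept is needed. For a small absolute constant $\alpha$, the derivative (13) has constant sign and magnitude at least $c\alpha^2\|\Delta\|$. Integrating over $t$ proves (b). ∎

*Proof of Lemma 6.2.* Let $\Pi$ be a uniformly random subset of $[p]$. Since $A$ has zero diagonal,
$$x^TAy-\lambda_1\|x\|^2-\lambda_2\|y\|^2=\mathbb E_\Pi\big[4x_\Pi^TAy_{\Pi^c}-2\lambda_1\|x_\Pi\|^2-2\lambda_2\|y_{\Pi^c}\|^2\big].$$
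It suffices to bound the expected supremum of the bracket for a fixed $\Pi$. We may thus take $x$ supported on $\Pi$ and $y$ on $\Pi^c$. Below, $j$ ranges over $\Pi$, $k$ ranges over $\Pi^c$, and $\chi_l=\mathbb 1\{l\in I\}$.

The function $\phi_j(z)=\max_{|a|\le|v_j|}(4az-2\lambda_1a^2)$ is $4|v_j|$-Lipschitz. Maximizing first over $x$, the supremum becomes
$$\sup_y\Big[\sum_j\chi_j\phi_j((Ay)_j)-2\lambda_2\|y\|^2\Big].$$
The range of $y$ is independent of the $\chi_j$. By symmetrization and contraction, replacing these $\chi_j$ by $q$ decreases the expectation by at most
$$8\,\mathbb E\sum_k\chi_k|v_k|\,\Big|\sum_j\omega_j\chi_j|v_j|A_{jk}\Big|\le8q^{3/2}\sum_k|v_k|\Big(\sum_jv_j^2A_{jk}^2\Big)^{1/2}\le8q^{3/2}\mathrm{col}(A).$$

After this replacement, the supremum equals
$$\sup_{|x_j|\le|v_j|}\Big[\sum_k\chi_k\widetilde\phi_k((Ax)_k)-2q\lambda_1\|x\|^2\Big],\qquad\widetilde\phi_k(z)=\max_{|b|\le|v_k|}(4qbz-2\lambda_2b^2).$$
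The function $\widetilde\phi_k$ is $4q|v_k|$-Lipschitz. In the same way, replacing the $\chi_k$ by $q$ costs at most
$$8q\sum_j|v_j|\,\mathbb E\Big|\sum_k\omega_k\chi_k|v_k|A_{jk}\Big|\le8q^{3/2}\mathrm{col}(A).$$
What remains is a supremum of $4q^2x^TAy-2q\lambda_1\|x\|^2-2q\lambda_2\|y\|^2$. This is nonpositive because $\lambda_1\lambda_2\ge q^2\|A\|^2$. ∎

*Proof of Lemma 6.3.* Let $A=\Sigma-\mathrm{Id}$, so that $\|A\|\le M$ and $\mathrm{col}(A)\le\sqrt M$. Put $B=(v_jA_{jk}v_k)_{j,k\in I}$. Lemma 6.2 with $\lambda_1=\lambda_2=qM$ gives
$$\mathbb E\|B\|_{\infty\to1}\le2q^2M+16q^{3/2}\sqrt M\le18q\sqrt{qM}.$$
Take $d_j$ from the Grothendieck factorization of $B$, and let
$$J_\Sigma=\{j\in I:\ v_j\ne0,\ d_j\le v_j^2/4\}.$$
For $x$ supported on $J_\Sigma$, the substitution $z_j=x_j/v_j$ gives $|x^TAx|\le\|x\|^2/4$. Moreover,
$$\|v_{I\setminus J_\Sigma}\|^2\le4\sum_jd_j\le8\|B\|_{\infty\to1}.$$
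Define $J_\Gamma$ in the same way, and take $J=J_\Sigma\cap J_\Gamma$. Then $\mathbb E\|v_{I\setminus J}\|^2\le288q\sqrt{qM}\le q/64$. ∎

*Proof of Lemma 6.4.* Contamination changes at most a $2\epsilon$ fraction of the pairs, and so changes $d_q$ by at most $2\epsilon$. We may therefore work with the clean sample. Write $N_I=N(I;\widehat\mu,\mu_\Sigma)$.

The measure $\widehat\mu$ is an average, over permutations of the sample, of empirical measures of $\lfloor n/2\rfloor$ disjoint pairs. By (2), each of these is the empirical measure of i.i.d. vectors $\zeta^{(i)}\sim\mu_\Sigma$. Jensen's inequality, symmetrization and contraction give, for fixed $I$,
$$\mathbb EN_I\le\frac Cn\,\mathbb E\Big\|\sum_{i\le n/2}\omega_i\zeta^{(i)}_I\Big\|\le C\sqrt{|I|/n}.$$
Changing one observation changes $N_I$ and $d_q$ by at most $2/n$. The Efron–Stein inequality gives $\mathrm{Var}(N_I)\le2/n$. Averaging over $I$ yields $\mathbb E\,d_q(\widehat\mu,\mu_\Sigma)^2\le C(qp+1)/n$. McDiarmid's inequality completes the proof. ∎

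*Proof of Lemma 6.5.* We first show that a product $F(y)=\prod_j\Phi(y-c_j)$ of at most $p$ factors satisfies
$$|F^{(k)}(y)|\le C\Lambda^k,\qquad0\le k\le4. \tag{14}$$
For $1\le a\le4$, we have
$$|\Phi^{(a)}(x)|\le C\Lambda^a\Phi(x)(1-\Phi(x))+Cp^{-4}.$$
This follows from the Mills ratio bound when $|x|\le4\Lambda$, and from Gaussian decay otherwise. Put $\ell=\sum_j(1-\Phi(y-c_j))$, so that $F(y)\le e^{-\ell}$. Leibniz's rule gives
$$|F^{(k)}(y)|\le C\Lambda^k\big((1+\ell)^ke^{-\ell}+p^{k-4}\big),$$
which proves (14).

Passing to the complement of $H$ up to a null set, we may assume $b\le0$. If no $u_j$ is positive, take $E_t=\emptyset$. Otherwise put $c_j=\beta^{-1}\log|u_j|$ and $c_*=\beta^{-1}\log|b|\in[-\infty,\infty)$, and define
$$V_\pm=\max_{j:\,\pm u_j>0}(Z_j+c_j),\qquad E_t=\{V_+>\max(V_-,c_*-t)\},$$
with $\max\emptyset=-\infty$. The variables $V_+$ and $V_-$ are independent, and their distribution functions $F_\pm$ satisfy (14).

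A sum of at most $p+1$ positive terms lies between its largest term and $p+1$ times that term. Hence $E_t$ and $\{X(t)\in H\}$ agree unless
$$|V_+-\max(V_-,c_*-t)|\le\beta^{-1}\log(p+1).$$
The density of $V_+$ is at most $C\Lambda$, so this event has probability at most $C\Lambda^3/\beta$. Finally,
$$\mathbb P(E_t)=\int_{c_*-t}^\infty F_+'(y)F_-(y)\,dy,$$
and the derivative bounds follow from (14). ∎
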